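# The critical mass of cooperators in the partner-switching prisoner's dilemma at large mean degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prisoner's dilemma on an adaptive network in which players imitate better-paid partners and cooperators rewire away from defectors. The network has $N$ nodes and mean degree $k$, with $\log N\ll k\ll N$, and the intensity of selection is fixed and positive. Let $u$ be the cost-benefit ratio, $w$ the strategy updating probability, and $\theta=\lim kw/(1-w)$. We prove that, for every initial fraction $p$ of cooperators, cooperation survives when $u\theta$ is small and dies out when $u\theta$ is large. As $u\theta\to0$, the critical initial fraction is asymptotic to $(e/2)u\theta$, uniformly in $u$. When $u\theta$ is small and $\theta$ is bounded below, we find the threshold exactly and show that the transition is discontinuous. Below the threshold no cooperator remains. Above it, for $p$ bounded away from $1$, the final fraction of cooperators is close to the root of $1-c=(1-p)e^{p-(1+\theta)c}$.

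*Keywords:* evolutionary games; prisoner's dilemma; adaptive networks; discontinuous phase transition.

## 1. Introduction

Evolutionary game theory asks which behaviors spread when individuals copy those who do better. Its standard test case is the prisoner's dilemma, where defection pays more against every opponent and takes over a well-mixed population. Network structure can change this outcome. Cooperators persist in clusters on lattices [1], and under weak selection their prospects on a fixed graph can be summarized by a simple rule relating payoffs to degree [2].

Another protection for cooperators is the freedom to leave a bad partner; see [3] for a review. Pacheco, Traulsen and Nowak [4] observed that fast link dynamics can turn the dilemma into a coordination game, which suggests that cooperators need a critical mass. Fu, Wu and Wang [5] introduced a minimal partner-switching model and derived a pair approximation for it. Lee, Malik and Mucha [6] mapped its phase diagram using simulations and approximate master equations. They found that the final level of cooperation can rise with the rate of strategy updating and then fall abruptly to zero. The two approximations place this collapse at different points. To our knowledge, neither its existence nor its location has been proved.

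Rigorous work on adaptive networks has concentrated on opinions and epidemics. Basu and Sly [7] established two phases for the evolving voter model on dense graphs. Ball and Britton [8] and Durrett and Yao [9] found discontinuous transitions for epidemics with rewiring. Graphon limits for coevolving opinion models were obtained in [10, 11]. The game adds a difficulty: the direction in which a strategy crosses an edge depends on two payoffs, and hence on the history of the network.

In this paper we prove that the transition exists when $\log N\ll k\ll N$. When $ukw/(1-w)$ is small, we show that the critical initial fraction of cooperators is asymptotically
$$\frac e2\cdot\frac{ukw}{1-w}.$$
The constant has a simple origin. At first defectors win every comparison, so a cooperator survives $r$ expected comparisons with probability $e^{-r}$. By then rewiring has given each survivor about $2kp\,re^{-r}/\theta$ new edges to other survivors. This gain must exceed the defectors' advantage $uk$, and the maximum of $re^{-r}$ is $1/e$. Most of our work goes into showing that crossing this line once decides the outcome for all time.

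In Section 2 we describe the model and state the results. In Section 3 we derive limit equations. We treat extinction in Section 4, takeover at small $u$ in Section 5, and fast rewiring at any $u$ in Section 6. Section 7 contains concluding remarks.

## 2. Description of the model and main results

We use the CD-switching model of [5, 6]. The initial network is a uniformly random simple graph with $N$ nodes and $M=kN/2$ edges. Independently, each node is a cooperator ($C$) with probability $p$ and a defector ($D$) with probability $\rho=1-p$. A cooperator earns $1$ from each cooperating neighbor and $0$ from each defecting neighbor. A defector earns $1+u$ and $u$, respectively. Let $\Pi_i$ be the total payoff of node $i$.

At each step a $CD$ edge $ij$ is chosen uniformly.

- With probability $w$ there is a *contest*: $i$ copies $j$ with probability $1/(1+e^{\alpha(\Pi_i-\Pi_j)})$, and otherwise $j$ copies $i$.
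- With probability $1-w$ the cooperator keeps the edge and moves its other end to a uniformly chosen non-neighbor.

The process stops when no $CD$ edge remains. We write $N_{CC},N_{CD},N_{DD}$ for the edge counts and $c_{\rm fin}$ for the final fraction of cooperators.

The parameters $u,p\in(0,1)$ and $\alpha>0$ are fixed as $N\to\infty$, and we assume throughout that
$$k/\log N\to\infty,\qquad k/N\to0,\qquad kw/(1-w)\to\theta\in(0,\infty].\tag{2.1}$$
Put $\kappa=1/\theta$ and $\gamma=u\theta$. "With high probability" (w.h.p.) means with probability tending to $1$ as $N\to\infty$.

**Theorem 1 (critical mass).**

(a) *If $\kappa p<\rho$ and*
$$\gamma>\frac{(1+\rho)\,p}{e\,(\rho-\kappa p)^2},$$
*then w.h.p. $c_{\rm fin}=0$. In particular, this holds whenever $\gamma\ge3p/\rho^2$.*

(b) *For every $\varepsilon\in(0,1)$ there is $\gamma_0>0$ such that, for all $u$ and $\theta$ with $u\theta\le\gamma_0$, w.h.p.*
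$$c_{\rm fin}=0\ \text{ if }\ p\le(1-\varepsilon)\tfrac e2u\theta,\qquad c_{\rm fin}\ge p/3\ \text{ if }\ (1+\varepsilon)\tfrac e2u\theta\le p\le1-\varepsilon.$$

To describe the exact threshold, solve
$$\dot r=\bar y,\qquad \bar c=pe^{-r},\qquad \bar x=\bar c\,(1+2\kappa r),\qquad \bar y=1+\kappa(p-\bar c)-\bar x,\tag{2.2}$$
$$\dot v_0=\kappa(\bar y-v_0),\qquad \dot d_0=\kappa\bar c\,(\bar y-v_0),$$
with $r(0)=0$ and $v_0(0)=d_0(0)=1$. Define
$$R(t)=\int_0^t(\bar y+v_0),\qquad G=\bar cR-\gamma d_0,\qquad p_c(u,\theta)=\inf\{p:\ G(t)\ge0\text{ for some }t\}.$$
Let $c_*$ be the unique root in $(p,1)$ of
$$1-c_*=(1-p)\,e^{\,p-(1+\theta)c_*}.\tag{2.3}$$

**Theorem 2 (exact threshold and final state).** *For every $\varepsilon\in(0,1)$ and $\theta_0>0$ there is $\gamma_0>0$ such that the following holds when $\theta\ge\theta_0$ and $u\theta\le\gamma_0$.*

(a) *If $p<p_c(u,\theta)$, then w.h.p. $c_{\rm fin}=0$.*

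(b) *If $p_c(u,\theta)<p\le1-\varepsilon$, then w.h.p. the final state satisfies*
$$|c_{\rm fin}-c_*|\le\varepsilon c_*,\qquad \big|N_{CC}/M-1+(1-c_*)^2\big|\le\varepsilon.\tag{2.4}$$

*Moreover $p_c=\frac e2\gamma+O(\gamma^2)$, with a constant depending only on $\theta_0$.*

As $p\to0$, equation (2.3) becomes the equation for the giant component of a random graph of mean degree $1+\theta$. So for fixed $\theta$ the threshold vanishes with $u$, while the size of the jump does not.

## 3. Limit equations for large mean degree

### 3.1 Notation and concentration

We use continuous time. Each $CD$ edge is contested at rate $1/k$ and rewired at rate $(1-w)/(kw)=\kappa+o(1)$. A contest is a *birth* if the defector becomes a cooperator, and a *death* otherwise.

Let $C$ and $D$ be the sets of cooperators and defectors. Put $s_i=\mathbf 1\{i\in C\}$ and $\chi_{ij}=\mathbf 1\{s_i\ne s_j\}$. Node $i$ has $kx_i$ neighbors in $C$ and $ky_i$ neighbors in $D$. Set
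$$d_i=x_i+y_i,\qquad P_i=\Pi_i/k=x_i+u(1-s_i)d_i,\qquad c=|C|/N,\qquad Y=N_{CD}/(kN).$$
Let $NI$ be the number of contests so far. A node *receives* an edge when it is the target of a rewiring.

We use the continuous-time form of Freedman's inequality [12]. If a counting process $Z$ has continuous compensator $\Lambda$, then
$$\mathbb P\big(|Z_t-\Lambda_t|\ge a\text{ and }\Lambda_t\le b\text{ for some }t\big)\le2e^{-a^2/(2a+2b)}.$$
Hence w.h.p. any $O(N)$ counts of order $k$ all stay within $o(k)$ of their compensators. Likewise, any $O(4^N)$ counts of order $kN$ all stay within $o(kN)$ of theirs.

In particular, the following hold w.h.p. as long as $I$ is bounded, however much time passes. First, $I=\int Y+o(1)$. Second, while $I$ grows by $I'$, every node receives at most $(\kappa I'+o(1))k$ edges. Third, counting the edges that each node gains and loses,
$$d_i+\kappa\int_0^t(1-s_i)x_i\le1+\kappa I+o(1)\quad\text{for all }i.\tag{3.1}$$
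Finally, for fixed $\delta>0$, no contest is won by a node whose $P_i$ is lower by $\delta$, since $Ne^{-\alpha\delta k}\to0$.

### 3.2 The limit system

For the rest of this section let $\theta<\infty$. Put $r_i=\int_0^ts_iy_i$, and define $W_{ij}$ from the paths $(s_i,r_i)$ and $(s_j,r_j)$ by
$$\theta\,dW_{ij}=dr_i+dr_j-\chi_{ij}W_{ij}\,dt,\qquad W_{ij}(0)=1.$$
Describing edge densities through node histories follows [10], and controlling all cuts at once follows [7]. Let $N_t(A,B)$ count the adjacent ordered pairs in $A\times B$.

**Lemma 3.** *For fixed $T$, w.h.p., uniformly in $t\le T$ and in the node sets $A,B$,*
$$N_t(A,B)=\frac kN\sum_{i\in A,\,j\in B}W_{ij}(t)+o(kN).$$
*Consequently, for every $B$, all but $o(N)$ nodes $i$ have $\frac kN\sum_{j\in B}W_{ij}+o(k)$ neighbors in $B$.*

*Proof.* At time $0$ this follows from Chernoff's bound and a union bound over $A,B$. Degrees are $O(k)=o(N)$ by (3.1), so node $i$ rewires into $B$ at rate $k(\kappa s_iy_i|B|/N+o(1))$. Pairs are removed at rate
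$$(\kappa+o(1))\,[N_t(A\cap C,B\cap D)+N_t(A\cap D,B\cap C)].$$
Therefore the largest discrepancy $\eta(t)$, in units of $kN$, satisfies $\eta(t)\le o(1)+2\kappa\int_0^t\eta$. Gronwall's inequality gives the first claim. For the second, take $A$ to be the set of nodes with too many, or too few, neighbors in $B$. ∎

Let $\mu_N$ be the empirical law of the paths $(s_i,r_i)$, in the Skorokhod topology. We realize a limiting law on $[0,1]$ with Lebesgue measure, and call the points nodes. The mass of a set $B$ is $|B|$. In the limit we define
$$x_i=\int_CW_{ij}\,dj,\quad y_i=\int_DW_{ij}\,dj,\quad c=|C|,\quad Y=\int_Cy_i\,di=\int_Dx_j\,dj,\quad I=\int_0^tY.$$

**Lemma 4.** *The random measures $\mu_N$ are tight. Every limit point almost surely has $c(0)=p$ and the following properties.*

- (S1) $\theta\dot W_{ij}=s_iy_i+s_jy_j-\chi_{ij}W_{ij}$. *Hence* $\theta\dot d_i=Y-(1-s_i)x_i$.
- (S2) *Given its past, node $i$ changes strategy at a rate between $\int\chi_{ij}W_{ij}\mathbf 1\{P_j>P_i\}\,dj$ and $\int\chi_{ij}W_{ij}\mathbf 1\{P_j\ge P_i\}\,dj$.*
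- (S3) *The total rate of strategy changes is $Y$.*

*Proof.* On bounded time intervals, (3.1) bounds the switching rates and the Lipschitz constants of the $r_i$. This gives tightness and excludes jumps at fixed times. There $W_{ij}$ is a bounded continuous function of the two paths. By Lemma 3, the true values of $x_i$ and $y_i$ differ from their expressions in $W$ by $o(1)$ on average over $i$. This gives (S1), and (S3) follows from $I=\int Y+o(1)$.

For (S2), let $f\ge0$ be a bounded continuous function of a path up to time $t$. The average over $i$ of $f(i)$ times the number of switches of $i$ in $(t,t']$ is within $o(1)$ of its compensator
$$\int_t^{t'}\frac1{kN}\sum_{i}\sum_{j\sim i}\frac{f(i)\,\chi_{ij}}{1+e^{\alpha k(P_i-P_j)}}.$$
Sort the nodes into finitely many classes according to $s_i$ and the approximate values of $f(i)$ and $P_i$. Apply Lemma 3 to each pair of classes. The Fermi factor tends to $1$ where $P_j>P_i$ and to $0$ where $P_j<P_i$. The portmanteau theorem now gives the two bounds. ∎

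We call any law with these properties a *solution*. Ties are left unresolved, and all our estimates hold for every solution. Within a solution, $s_i$ determines $r_i$ through a linear Volterra equation. So nodes with the same strategy history have the same payoff.

To prove that an event holds w.h.p., we may pass to a subsequence along which $\mu_N$ converges and use Skorokhod's representation. The conditions that we transfer from a solution hold with room to spare on an open time interval. They therefore hold for $\mu_N$ at a rational time, where the Markov property applies.

### 3.3 A criterion for fission

The limit system sees only bounded times, so it cannot by itself exclude a late outbreak of defection. The next lemma does.

**Lemma 5.** *Suppose that at some time $t$ the limiting solution has $\kappa I\le3$ and $\gamma\le c/1000$. Suppose also that for some $0<\delta\le\min(c,\theta)/100$,*

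(i) $\int_{D\cup Z}W_{ij}\,dj\le0.55\,\kappa c$ *for all $i$ and all $Z$ with $|Z|\le\delta$;*

(ii) $e^{25\theta}Y\le\kappa c\,\delta/10$.

*Then w.h.p. the process stops after fewer than $\delta N$ further contests.*

*Proof.* Write $c_0=c(t)$ and follow the process for at most $\delta N$ further contests. Throughout, $d_i\le5$ and $c\ge0.99c_0$, and each node receives at most $0.02\kappa c_0k$ edges.

Let $Z$ be the set of nodes that have died since time $t$. A node $j$ cannot have rewired an edge that led to $C(t)\setminus Z$ at time $t$. Hence
$$y_j\le N_t(\{j\},D(t)\cup Z)/k+0.02\kappa c_0.$$
The supremum over $Z$ in (i) equals $\int_DW_{ij}\,dj+\min_{a\ge0}[a\delta+\int_C(W_{ij}-a)_+dj]$, so the bound passes from the limit to $\mu_N$ for all but $o(N)$ nodes. Since $Z$ only grows, Lemma 3 shows that only $o(N)$ nodes ever violate
$$y_j\le0.6\,\kappa c_0.\tag{3.2}$$
By (3.1), these nodes contribute $o(1)$ to $\int N^{-1}\sum_{j\in D}x_j$.

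Define
$$g(x)=\frac{e^{5\theta x}-1}{5\theta},\qquad\Phi=\frac1N\sum_{j\in D}g(x_j),\qquad\langle f\rangle=\frac1N\sum_{j\in D}x_jf_j.$$
Note that $g'=1+5\theta g$ and $\langle1\rangle=Y$. Up to $o(Y)$, the drift of $\Phi$ has three parts.

- Rewiring contributes at most $\langle-\kappa c-5g(x)+5\Phi\rangle$.
- A birth at $j$ raises $x_l$ by $1/k$ for each defecting neighbor $l$. Since $x_jg(x_l)+x_lg(x_j)\le x_jg(x_j)+x_lg(x_l)$, births contribute at most $\langle y\,(1+5\theta g(x))\rangle$.
- A cooperator $i$ beaten by $j$ has $x_i\le x_j+6u$. So deaths contribute at most $\langle e^{30\gamma}g(x)+g(6u)\rangle$.

Under (3.2), the total coefficient of $g(x)$ is at most $-5+3+e^{0.03}<0$. Also $g(6u)\le0.007\kappa c_0$. So while $\Phi\le\kappa c_0/100$, the drift is at most $-0.3\kappa c_0Y$, apart from terms with integral $o(1)$.

The martingale part is $o(1)$, because the jumps are $O(1/N)$ at contests and $O(1/(kN))$ at rewirings. By (ii), after $NI'$ further contests,
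$$0\le\Phi\le\kappa c_0(\delta/10-0.3I')+o(1).$$
Thus $\Phi$ stays below $\kappa c_0/100$, and $I'$ never reaches $\delta$. ∎

## 4. Extinction of cooperators

### 4.1 Network dynamics while defectors win

If defectors win every contest, the model is an SI epidemic with rewiring, and (2.2) is a large-degree form of the equations of Ball and Britton [8]. We need a version that holds at every node. Up to $o(1)$, the drifts are
$$\dot y_i=\frac1k\sum_{j\sim i,\,j\in C}y_j-\kappa s_icy_i,\qquad\dot d_i=\kappa\big(Y-(1-s_i)x_i\big),\qquad\dot c=-Y.\tag{4.1}$$
These equations are solved by giving every cooperator the values $(\bar x,\bar y)$. A node that died at time $b$ then has $x_b=\bar cv_b$, where
$$\dot v_b=\kappa(\bar y-v_b),\qquad\dot d_b=\kappa\bar c(\bar y-v_b),$$
starting from the cooperators' values at time $b$. Its $y_b$ is nondecreasing. The initial defectors correspond to $b=0$. Direct calculation gives
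$$\bar x-x_0=\kappa\bar cR,\qquad v_b-v_0=\kappa R(b)e^{-\kappa(t-b)}.\tag{4.2}$$
For $\theta<\infty$, $\kappa G$ is therefore the payoff lead of a cooperator over an initial defector. Let $t_*$ be the first time $t$ at which $\bar x\ge x_b+ud_b$ for some $b\le t$.

**Lemma 6.** *For fixed $T<t_*$, w.h.p. there is no birth in $[0,T]$, and every node stays within $o(1)$ of the values above.*

*Proof.* Consider the process in which defectors always win. Initially $x_i=p+o(1)$ and $y_i=\rho+o(1)$ for all $i$. The martingale errors in (4.1) are uniformly $o(1)$. Compare each node with the trajectory that has the same death time. The drifts are Lipschitz in the largest deviation, so Gronwall's inequality makes that deviation $o(1)$.

On $[0,T]$, every defector then leads every cooperator by a fixed amount. So w.h.p. the true process agrees with this one. ∎

**Lemma 7.** *Given $L,\beta,u_0>0$, there is $\delta>0$ with the following property for $u\ge u_0$. Suppose that at a fixed time $\kappa c\le\delta$, all nodes have $d_i\le L$ and $y_i\ge\beta$, and all cooperators have $x_i\le\delta$. Then w.h.p. $c_{\rm fin}=0$.*

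*Proof.* Follow the process while all nodes have $d_i\le L+1$ and $y_i\ge\beta/2$, and all cooperators have $x_i\le u\beta/4$. There are no births, so $\kappa\int Y\le\delta+o(1)$. Hence $\kappa\int c\le2\delta/\beta+o(1)$.

Each node therefore receives $O(\delta k)$ edges and rewires $O(\delta k)$ edges to cooperators. Nothing else raises $x_i$ or $d_i$, or lowers $y_i$. For small $\delta$ the conditions persist. Every remaining cooperator then has a $CD$ edge, so the process continues until none is left. ∎

The two lemmas give extinction whenever $t_*=\infty$ and $\inf\bar y>0$.

*Proof of Theorem 1(a).* By (2.2), $\bar y$ lies between $y_-=\rho-\kappa p$ and $y_+=1+\kappa p$. Thus $v_0\le y_+$ and $R\le(1+y_+/y_-)r$. Since $y_++y_-=1+\rho$ and $d_b\ge y_b\ge y_-$, equation (4.2) gives
$$\bar x-x_b\le\kappa\bar cR\le\frac{\kappa p(1+\rho)}{e\,y_-}<uy_-\le ud_b.$$
So $t_*=\infty$. If $\gamma\ge3p/\rho^2$, then $\kappa p\le\rho/3$, and the hypothesis follows. ∎

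### 4.2 The exact threshold

Let $\theta\ge\theta_0$. Write $G/d_0=pH(t)-\gamma$, where $H=e^{-r}R/d_0$. The function $H$ is smooth in $(t,p,\kappa)$ and equals $2te^{-t}$ at $p=0$. For small $p$ we have $\bar y,v_0,d_0=1+O(p)$ at all times, so $H\le3te^{-t/2}$.

It follows that, for small $p$, $H$ has positive derivative up to a unique global maximum near $t=1$. Moreover $p\max H=2p/e+O(p^2)$ is strictly increasing in $p$. Hence $p_c=e\gamma/2+O(\gamma^2)$.

Next we show that the initial defectors are the worst-paid defectors up to time $10$. Equation (4.2) gives $d_b-d_0\ge-\kappa pR(b)$. So for $b\le t\le10$,
$$(x_b+ud_b)-(x_0+ud_0)\ge\kappa R(b)\,(\bar ce^{-10\kappa}-up)\ge0,$$
because $u\le\gamma/\theta_0$ is small.

*Proof of Theorem 2(a).* If $p<p_c$, then $G<0$ at all times, so $t_*>10$. For $t\ge10$ we have $H\le0.21$. Thus $\bar x-x_b\le\kappa pHd_0\le0.3u$, while $d_b\ge1/2$. Hence $t_*=\infty$. ∎

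If instead $p_c<p\le2\gamma$, the same facts show that $t_*$ is the first zero of $G$, and that as $\gamma\to0$,
$$\dot G(t_*)>0,\qquad0.2\le t_*\le1+o(1).\tag{4.3}$$

## 5. Takeover at small cost-benefit ratio

Consider a sequence of triples $(u,\theta,p)$ with $u\to0$, $\gamma\to0$, $\kappa p$ bounded and $p\le1-\varepsilon$. Assume that one of the following holds along the sequence:

- (I) $p\ge(1+\varepsilon)e\gamma/2$;
- (II) $\theta\ge\theta_0$ and $p_c<p\le2\gamma$.

**Proposition 8.** *For all triples far enough along the sequence, (2.4) holds w.h.p.*

We may assume that $p/\gamma$ and $\theta$ converge in $[0,\infty]$. In this section we work with solutions of (S1)–(S3). The symbol $o(1)$ refers to the sequence of parameters and is uniform over solutions.

### 5.1 Basic bounds

Call a node *original* if it has never switched. Let $m$ and $n$ be the masses of original cooperators and original defectors. We use the index $a$ for an original cooperator and $0$ for an original defector.

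Let $\Delta$ be the total mass of deaths so far and $E$ the set of nodes that have died, so that $|E|\le\Delta$. With $Y_E=\int_{D\cap E}x_j\,dj$, we have
$$Y=nx_0+Y_E,\qquad c=p+I-2\Delta.$$
Set
$$V_j=W_{0j},\qquad U_{ij}=\theta(W_{ij}-V_j),\qquad S_i=\theta(x_i-x_0)=\int_CU_{ij}\,dj.$$
A cooperator $i$ strictly beats the original defectors when $S_i>\gamma d_0$. Otherwise we call it *weak*. By (S1),
$$\dot V_j=\kappa s_j(y_j-V_j),\qquad\dot U_{ij}=s_iy_i+s_jV_j-\chi_{ij}(V_j+\kappa U_{ij}).\tag{5.1}$$

We measure progress by $\sigma(t)=(1+\kappa)(p+\int_0^tc)$. Fix a large constant $\Sigma>\sup\sigma(0)$, and let $t_1$ be the time at which $\sigma=\Sigma$. Implied constants may depend on $\Sigma$. Up to $t_1$, (S1) and Gronwall's inequality give $d_i\le L:=e^\Sigma$.

For any bound $L\ge1$ on the degrees, (S1) shows that if $W_{ij}(b)\le L$, then
$$\theta(W_{ij}(t)-L)_++\int_b^t\chi_{ij}(W_{ij}-L)_+\le2L\int_b^ts_is_j.\tag{5.2}$$
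Integrating over $j$ with $b=0$ yields
$$x_i\le Lc+2L\kappa\int_0^tc=O(\sigma),\qquad\int_0^t(1-s_i)x_i\le3L\int_0^tc.\tag{5.3}$$
In particular $d_i,y_i,V_i=1+O(\sigma)$ and $Y_E=O(\sigma\Delta)$. If $b=0$, or $b$ is the time at which $i$ first cooperates, then $W_{ij}(b)\le L$, and so
$$\int_b^ts_i\int_{D\cap E}W_{ij}\,dj\le3L\,\Delta(t)\,(t-b).\tag{5.4}$$

### 5.2 Survival of the original cooperators

**Lemma 9.** *For every $\eta>0$ there is a fixed time $t_0$ such that eventually*
$$(1+t_0)\,[\Delta(t_0)+\gamma(1+t_0)]\le\eta\,c(t_0).$$
*Either $t_0=0$, or $\Delta(t_0)=O(\gamma)$ and $\sigma(t_0)=o(1)$.*

*Proof.* If $p/\gamma\to\infty$, take $t_0=0$. Otherwise $p=O(\gamma)$. On each fixed time interval we then have $c,\Delta=O(\gamma)$ and $\sigma=O(\gamma+u)$.

Let $\tau_i$ be the *age* of a cooperator, meaning the length of its current spell of cooperation. By (5.1), $\dot U_{ij}=2s_is_j-\kappa\chi_{ij}U_{ij}+O(\sigma)$. Hence
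$$U_{ij}\ge2\min(\tau_i,\tau_j)-O(\sigma)\qquad(i,j\in C).\tag{5.5}$$
In particular $S_a\ge2tm-o(\gamma)$.

*Step 1: the original cooperators take the lead.* In case (I), they die at rate at most $y_a=1+o(1)$. So
$$2m(1)\ge(2-o(1))\,p/e\ge(1+\varepsilon-o(1))\gamma.$$

In case (II), the solution is that of Section 4.1 up to $t_*$, by Lemma 6. Put $\tilde G=S_a-\gamma d_0$, and let $B$ be the mass of births in $[t_*,t_*+h]$. As $h\to0$, (S3) gives
$$m(t_*+h)\ge m(t_*)-Y(t_*)h+B-o(h).$$
Each birth thus replaces a death. This cannot lower $S_a$ to first order, since $U_{aa}\ge0.3$ and $U_{aj}\ge-O(p)$. Hence $\tilde G(t_*+h)\ge h\dot G(t_*)-o(h)$, which is positive for small $h$ by (4.3).

While $\tilde G>0$ and $t\le2$, original cooperators lose only to nodes of $E$. This happens at rate $O(p)$, because $W$ is bounded in case (II). Births occur at rate $O(p)$, and we have $\dot d_0=O(p)$ and $\dot U_{aa}\ge1$. Therefore
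$$\tilde G(t)\ge\big(m(t_*)-O(p^2)\big)(t-t_*),$$
and $\tilde G$ stays positive up to time $2$. Since $2t_*m(t_*)=(1+o(1))\gamma$, we obtain $m(2)\ge(1/2-o(1))\gamma$.

In both cases, at time $1$ or $2$ the quantity $2tm$ exceeds $\gamma$ by a fixed factor. By (5.4), only a fraction $o(1)$ of the original cooperators is lost while they are not weak. So on every fixed interval after time $2$ they are never weak, and $m\ge0.4\gamma$.

*Step 2: linear growth.* After time $2$, original defectors are converted at total rate at least $(0.4-o(1))\gamma$. A convert reaches age $2$ with probability at least $e^{-2}-o(1)$. From then on $S_i\ge1.6\gamma-o(\gamma)$ by (5.5), so it survives with probability $1-o(1)$ by (5.4). Hence $c(t)\ge\gamma(t-4)/20$.

*Step 3: exponential growth.* Suppose that $t\ge1$ and $c\ge10\gamma$. The cooperators younger than $\gamma/c$ have mass at most $2\gamma$. By (5.5), all others have $S_i\ge1.6\gamma-o(\gamma)$. So the weak cooperators have mass at most $10\gamma$ at every $t\ge1$, whatever the value of $c$.

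It follows that $\dot\Delta\le11\gamma$ and $\dot c\ge(1-o(1))c-22\gamma$. By Step 2, $c$ reaches $50\gamma$ by a fixed time, and afterwards $\dot c\ge c/2$. Since $\Delta/\gamma$ grows only linearly, a large fixed $t_0$ works. ∎

### 5.3 Growth with few deaths

**Lemma 10.** *We have $\int_0^{t_1}\sigma=O(1)$ and $(1+\kappa)(1+t_1)\Delta(t_1)=o(1)$. There is also a constant $K_0$, independent of $\Sigma$, such that for all sets $B$ and all $t\ge t_1$,*
$$\int_B\int_0^ts_j\,dt'\,dj\le\frac{e^{-\Sigma}}{1+\kappa}+|B|\,(K_0\Sigma+t-t_1).\tag{5.6}$$

*Proof.* Take a small $\eta'\in(0,1)$, and then a much smaller $\eta$ in Lemma 9. We work on the interval after $t_0$ during which $\sigma\le\Sigma$ and
$$(1+t)\Delta\le\eta'c,\tag{5.7}$$
and show that (5.7) cannot fail before $t_1$. Put $J=\int_0^tx_0$.

Since $y_j\ge nV_j$ and $1-n\le c+\Delta$, we have $\dot V_j\ge-\kappa(c+\Delta)V_j$. By (5.7), $\kappa\int_0^t(c+\Delta)=O(1)$, so $V_j$ is bounded below. So is $n\ge\rho e^{-J}$. Hence $x_0$ and $Y$ are at least a constant multiple of $c$.

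Also $c\ge(p+I)/3$ by (5.7). Therefore $\dot\sigma=(1+\kappa)c\asymp\sigma$, and $\sigma$ and $c$ grow exponentially. Using $\dot c\le Lc$, we obtain a constant $\lambda>0$ with
$$J(t)-J(b)\ge\lambda\,c(t)\,\frac{t-b}{1+t}\qquad(b\le t).$$

Now let $i\in C\setminus E$ have cooperated since time $b$. Then $\theta(d_i-d_0)=J(t)-J(b)$, and so
$$S_i=J(t)-J(b)-\int_DU_{ij}\,dj.$$
For $j\in E$, (5.1) gives $U_{ij}\le2L(t-b)$. For an original defector, $\dot U_{i0}=y_i-V_i\le\int_{D\cap E}W_{ij}\,dj$, which is controlled by (5.4). Thus, for small $\eta'$,
$$S_i\ge J(t)-J(b)-5L\Delta(t)(t-b)\ge\tfrac12\big(J(t)-J(b)\big).$$

So $i$ can be weak only if $J(t)-J(b)\le2L\gamma$. Converts of this kind have mass at most $2L\gamma$. Original cooperators are weak only while $J\le2L\gamma$, so they lose a mass of at most $2L\gamma$ to original defectors. The remaining cooperators lie in $E$ and have mass at most $\int_0^tY_E$. Finally, defectors in $E$ cause deaths at rate at most $Y_E=O(\sigma\Delta)$.

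By Lemma 9 and exponential growth, $\int_0^tY_E=O(\sigma\Delta)+o(\gamma)$. Adding these contributions gives
$$\Delta(t)\le\Delta(t_0)+O\big(\gamma(1+t)\big)+O\Big(\int_{t_0}^t\sigma\Delta\Big).$$
Since $\int\sigma=O(1)$, Gronwall's inequality yields $\Delta(t)=O(\Delta(t_0)+\gamma(1+t))$. Hence
$$(1+t)\Delta(t)=O\big(\eta\,(1+t-t_0)^2c(t_0)\big)=O(\eta\,c(t)),$$
with constants independent of $\eta$. This improves (5.7), as required.

Because $\sigma(0)\ge\gamma+u$, we have $t_1=O(|\log(\gamma+u)|)$. Consequently
$$(1+\kappa)(1+t_1)\Delta(t_1)=O\big((\gamma+u)\log^2(\gamma+u)\big)=o(1).$$

While $\sigma\le1$ we may take $L=e$, so the exponential growth rate there does not depend on $\Sigma$. Afterwards $\dot\sigma\ge(1+\kappa)(p+I)/3$ is bounded below, again independently of $\Sigma$. So the time spent with $e^{-\Sigma}\le\sigma\le\Sigma$ is at most $K_0\Sigma$. This gives (5.6). ∎

### 5.4 Final level of cooperation

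For $p\le\xi<1$ define
$$F(\xi)=1-\frac\kappa\xi\int_p^\xi\frac{z\,dz}{1-z}.$$
The integral lies between $\xi(\xi-p)/2$ and $\xi^2/(2-2\xi)$. It follows that $-(1-\xi)F'(\xi)\in[\kappa/2,\kappa]$. The unique zero of $F$ is $c_*$, and
$$\kappa(c_*-p)\le2,\qquad\kappa c_*\ge2(1-c_*).\tag{5.8}$$

Put $\hat c=1-\rho e^{-J}$. By (S2) and (S3), original defectors are converted at a total rate between $nx_0-\dot\Delta$ and $nx_0$. So up to time $t_1$,
$$n=1-\hat c+O(\Delta),\qquad c=\hat c+O(\Delta),\qquad y_0=n+O(\Delta).$$
Moreover $d_0=1+\kappa\int Y_E-\kappa\int(1-n)\,dJ$. By (5.3), $\kappa\int Y_E=O(\Delta)$ and $\kappa J=O(1)$. Therefore
$$x_0=d_0-y_0=c\,F(\hat c)+O(\Delta).$$
Since $\frac d{dt}F(\hat c)=(1-\hat c)F'(\hat c)\,x_0$, Lemma 10 gives
$$|F(\hat c(t_1))|\le\exp\Big(-\frac{\Sigma-\sigma(0)}{2(1+\theta)}\Big)+o(1).\tag{5.9}$$

*Proof of Proposition 8 when $\theta$ is bounded.* We check Lemma 5 at time $t_1$, with $\delta=\Sigma^{-2}/(1+\kappa)$ and $\Sigma$ large.

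By (5.8), $\kappa c_*$ is bounded below. By (5.9), both $\kappa|c-c_*|$ and $Y/c$ are exponentially small in $\Sigma$, up to $o(1)$. This gives (ii), the restriction on $\delta$, and $\gamma\le c/1000$. It also gives $\kappa I=\kappa(c-p+2\Delta)<3$.

Degrees are thus at most $4$. By (5.1) and (5.4), $V_i\le1+o(1)$. For $|Z|\le\delta$, we apply (5.2) with $L=4$ and (5.6) to the set $E\cup Z$, and obtain
$$\int_{D\cup Z}W_{ij}\,dj\le1-c+8\Sigma^{-2}+8e^{-\Sigma}+16K_0/\Sigma+o(1).$$
Together with (5.8), this gives (i).

At time $t_1$, the fraction of $DD$ edges is $\int_Dy_j\,dj=n^2+O(\Delta)$. The remaining contests change $c$ by at most $\delta$ and this fraction by at most $10\delta$. Hence (2.4) holds for large $\Sigma$. ∎

*Proof of Proposition 8 when $\theta\to\infty$.* Now $c_*\to1$, so we must show that almost all nodes end as cooperators. Up to $t_1$ we have $F(\hat c)=1-o(1)$, and so $J(t_1)=\Sigma-p+o(1)$. For $t\ge t_1$ define
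$$q=1-c,\qquad z_i=J(t_1)-\int_0^t(1-s_i)x_i,\qquad\Psi=\int_De^{2z_j}\,dj.$$
Then $z_i-z_j=\theta(d_i-d_j)$. At time $t_1$, both $q$ and $\Psi$ are at most $2e^{-\Sigma}$.

We argue up to the first failure of
$$\kappa I\le1,\qquad\theta|y_i-y_j|\le0.09\quad\text{for all }i,j,\tag{5.10}$$
and show that for large $\Sigma$ there is none.

Under (5.10), degrees are at most $2$, and a defector $j$ can tie or beat a cooperator $i$ only if $z_i\le z_j+0.1$. So deaths, weighted by $e^{2z_i}$, occur at rate at most $e^{0.2}Q$, where $Q=\int_Dx_je^{2z_j}dj$. Consequently
$$\dot\Psi\le(e^{0.2}-2)Q\le-\tfrac34Q,\tag{5.11}$$
and the weighted deaths after any time $t$ total at most $2\Psi(t)$.

*Up to time $t_2=t_1+45\log\theta$.* By (S1), $\theta\frac d{dt}|W_{ij}-1|\le4s_j+|y_i-1|$. By (5.3) with $L=2$, we have $|y_i-1|\le2c+10\kappa\int c$. The last term has time integral $o(1)$, by Lemma 10. Hence
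$$\theta|W_{ij}-1|\le4\int_0^ts_j+3(\Sigma+t-t_1).$$
Thus $\int|W_{ij}-1|\,dj=o(1)$, and (5.6) gives
$$\theta|y_i-q|\le4e^{-\Sigma}+(4K_0+7)\,q\,(\Sigma+t-t_1).\tag{5.12}$$

At time $t_1$, all nodes except a mass $e^{1-\Sigma}+o(1)$ are cooperators with $z_i\ge1$. By the bound on weighted deaths, a mass of at least $0.95$ of them survives. So $x_j\ge0.9$ for all $j$, and (5.11) gives $\dot\Psi\le-\frac23\Psi$.

A defector with $z_j<1/2$ loses to all these survivors. It is converted at rate at least $0.95-o(1)$ and causes deaths at rate at most $0.05+o(1)$. The other defectors have mass at most $\Psi$. Therefore $\dot q\le-0.8q+2\Psi$, and
$$q\le40\,e^{-\Sigma}e^{-2(t-t_1)/3}.$$
By (5.12), condition (5.10) holds strictly up to $t_2$.

*After time $t_2$.* The nodes that defect at some time in $[t_1+6\log\theta,\,t_2]$ have mass at most $\theta^{-4}$. All others have $z_i\ge-13\log\theta$. Since $\Psi(t_2)\le\theta^{-30}$, a mass of at most $2\theta^{-4}$ of those others dies later.

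So the set $E'$ of nodes that have defected since $t_2$ has mass at most $3\theta^{-4}$. Each node has $\int(1-s_j)x_j\le2\theta$, and hence $\int_{t_2}^tY\le6\theta^{-3}$.

Let $B=E'\cup Z$ with $|Z|\le\theta^{-4}$. Since $B$ contains all defectors after $t_2$, (S1) gives $\theta\frac d{dt}\int_BW_{ij}\,dj\le Y$. Bounding the value at $t_2$ by (5.2) and (5.6), we find
$$\theta\int_BW_{ij}\,dj\le4e^{-\Sigma}+o(1).$$
So (5.10) never fails, and condition (i) of Lemma 5 holds with $\delta=\theta^{-4}$. Since $Y$ is integrable, condition (ii) holds at some time. Thus w.h.p. $c_{\rm fin}\ge1-5\theta^{-4}$. Degrees are at most $5k$, so (2.4) follows. ∎

*Proof of Theorem 2(b).* A sequence of counterexamples with $\gamma\to0$ would have $u\to0$ and $\kappa p$ bounded. It would contain a subsequence with $p\le2\gamma$, which is case (II), or one with $p>2\gamma$, which is case (I) after decreasing $\varepsilon$. Both contradict Proposition 8. ∎

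## 6. Fast rewiring at any cost-benefit ratio

We return to the finite network to treat the cases not covered by Section 5.

**Lemma 11.** *If $\kappa p\ge40$, then w.h.p. $c_{\rm fin}\ge0.8p$.*

*Proof.* While $I\le4\theta$, we have $d_i\le6$ and $c\ge0.9p-o(1)$. The drift of $Y$ is then at most $(6-\kappa c+o(1))Y\le-0.7\kappa pY$. So $0\le Y\le p-0.7\kappa pI+o(1)$, and $I$ never reaches $4\theta$. ∎

Now consider a sequence of triples along which $\theta\to0$, $u$ tends to a positive limit, and $\kappa p\to\nu\le40$. Implied constants do not depend on $\theta$, and they absorb errors that vanish as $N\to\infty$.

### 6.1 Network dynamics

**Lemma 12.** *Fix $T,\delta>0$ and suppose that $\bar x\le u-\delta$ on $[0,T]$. For small $\theta$, w.h.p. no original defector is converted in $[0,T]$, and the following hold there up to errors $O(\theta)$.*

- *We have $\kappa c=\kappa m=\kappa\bar c$.*
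- *Every original cooperator has $(x_i,y_i)=(\bar x,\bar y)$, and all but $O(\theta k)$ of its cooperating neighbors are original.*
- *Every cooperator has $x_i\le\bar x$, and every node has $y_i\ge\rho\exp(-\kappa\int_0^t\bar c)$.*

*Proof.* Work while $d_i\le50$ and every cooperator has $x_i\le u-\delta/2$. Original defectors keep their edges to one another, so their payoffs are at least $u\rho-o(1)$. They win all their contests.

For $i\in C(0)$, let $kf_i$ count the $CD$ edges between $i$ and $C(0)$. Since $\kappa p$ is bounded, only $O(k)$ edges ever join $i$ to $C(0)$. Each is removed at rate $\kappa+o(1)$ while it is a $CD$ edge. So $\int_0^Tf_i=O(\theta)$ for all such $i$.

Births occur only across these edges. Summing over the $O(k)$ past and present neighbors in $C(0)$, we see that (4.1) holds for $y_i$ and $d_i$, $i\in C(0)$, up to terms with integral $O(\theta)$. The same is true of the equation for $\kappa c$.

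Only $O(\theta p)N$ nodes are reborn. Each $i\in C(0)$ has $O(\theta k)$ reborn neighbors, counting both those reborn while adjacent to it and those joined to it later. Gronwall's inequality, applied as in Lemma 6 to $\kappa c$ and the original cooperators, proves the first two claims.

For any $i\in C(0)$, (3.1) gives $y_i\le\bar x+\bar y-x_i+O(\theta)$. Up to the same errors, the drift of $x_i-\bar x$ is therefore at most $-(\bar y+\kappa\bar c)(x_i-\bar x)$, and the drift of $y_i$ is at least $-\kappa\bar cy_i$. This proves the third claim and shows that the working assumptions persist. ∎

### 6.2 Final level of cooperation

**Proposition 13.** *Far enough along the sequence, w.h.p. $c_{\rm fin}=0$ if $p\le(1-\varepsilon)e\gamma/2$, and w.h.p. $c_{\rm fin}\ge p/3$ if $p\ge(1+\varepsilon)e\gamma/2$.*

*Proof.* In the first case, $\bar x\le p+2\kappa p/e\le(1-\varepsilon/2)u$ at all times. So $\bar y\ge\varepsilon/2$ and $\kappa\int_0^\infty\bar c\le3/\varepsilon$. The lower bound on $y_i$ in Lemma 12 thus does not depend on $T$. Lemma 7 applies at a large fixed $T$.

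In the second case $p\asymp\theta$, and we proceed in four steps.

*Step 1: the original cooperators take the lead.* As $\theta\to0$, $\bar x$ tends to $2\nu re^{-r}$. This reaches $u$ at a value $r<1$, and $\bar y>0$ up to that point. So the crossing occurs at a finite time $t'$, with $\dot{\bar x}(t')>0$.

Apply Lemma 12 up to $t'-h$, for a small fixed $h$. Let $A$ be the set of original cooperators, and let $kx_i^A$ count the neighbors of $i$ in $A$. During $[t'-h,t'+h]$, whatever the contests' outcomes, the quantities $\kappa m$, $y_i$ and $x_i^A$ for $i\in A$ change by $O(h)$. Up to $o(1)$, the drift of $x_i^A$ is at least
$$-\frac1k\sum_{j\sim i,\,j\in A}y_j+\kappa my_i+\frac\kappa N\sum_{j\in A}y_j=\dot{\bar x}(t')+O(h)$$
for small $\theta$. So there is a small fixed $\delta>0$ such that, at time $t'+h$, we have $m\ge p/e$ and $x_i^A\ge u+5\delta$ for all $i\in A$.

Freeze the set $A$ at this time, and let $NI'$ count later contests. At this time $c,Y\le K_1\theta$ for a constant $K_1$. We follow the process until $I'=K\theta$, where $K$ is a large constant on which implied constants may depend. Throughout, $d_i=O(1)$ and $c,Y=O(\theta)$.

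*Step 2: most contests are regular.* Call a contest *regular* if its defector $j$ is original and has $x_j\le\delta$ and $y_j\le1+\delta$. Then $P_j\le u+3\delta$. We claim that only $O(\theta^2)N$ contests are irregular.

Only $O(\theta)N$ nodes ever cooperate. An original defector's $y_j$ rises only when a neighbor dies, so only $O(\theta)N$ of them ever have $y_j>1+\delta$. By (3.1), all these nodes together take part in $O(\theta^2)N$ contests as defectors.

For the condition on $x_j$, put $\Xi=N^{-1}\sum_{j\in D}x_j^2$. Its drift is at most $-2\kappa\Xi+3\kappa Y^2+O(Y)$. Hence $\int\Xi=O(\theta^2)$. Contests with $x_j>\delta$ occur at rate at most $N\Xi/\delta$, which proves the claim.

*Step 3: most of $A$ survives.* Let $Z$ be the set of members of $A$ that have died. At time $t'+h$ we have $W=O(\kappa)$. So while $|Z|\le\theta^{3/2}N$, Lemma 3 shows that only $o(N)$ nodes had $\delta k$ or more neighbors in $Z$ at that time. The other surviving members of $A$ have $P_i\ge u+4\delta$ and win all regular contests. Hence $|Z|=O(\theta^2)N$, and $|A\setminus Z|\ge pN/3$.

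*Step 4: the process stops before $I'=K\theta$.* When an original defector is converted, give it an independent sequence of coins. These decide whether its successive steps as the cooperating end are contests or rewirings. Call it *lucky* if the first $\ell=\lceil9k/p\rceil$ coins prescribe rewiring. This has probability $(1-w)^\ell\to e^{-9\theta/p}$, which exceeds a constant $\pi>0$ independent of $K$.

Apply Freedman's inequality, for every pair of node sets, to the targets of these first $\ell$ rewirings. All but $o(N)$ of the nodes that complete them place at least $2k$ edges on the final set $A\setminus Z$. So, with $o(N)$ exceptions, lucky nodes die only in irregular contests.

There have been at least $(I'-K_1\theta)N/2$ births since time $t'+h$. Therefore
$$c\ge\pi(I'-K_1\theta)/2-O(\theta^2).$$
A rewiring removes a $CD$ edge with probability $c-o(1)$, and a regular contest adds at most $2k$ such edges. Thus
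$$0\le Y\le K_1\theta+2I'-\kappa\int c\,dI'+O(\theta^2).$$
At $I'=K\theta$, the right side is at most $\theta(K_1+2K+\pi K_1K/2-\pi K^2/4)+O(\theta^2)$. This is negative for large $K$ and small $\theta$. So the process stops earlier, and Step 3 gives $c_{\rm fin}\ge p/3$. ∎

*Proof of Theorem 1(b).* Take a sequence of counterexamples with $\gamma\to0$. Below the threshold $\kappa p\le e/2$, and above it Lemma 11 applies if $\kappa p\ge40$. So we may assume that $\kappa p\le40$, and that $u$ and $\kappa p$ converge.

If $u\to0$, Theorem 1(a) gives extinction below the threshold, and Proposition 8 gives survival above it, since $c_*>p$. Otherwise $\theta\to0$, and Proposition 13 applies. Each case is a contradiction. ∎

## 7. Conclusion

For $\log N\ll k\ll N$, we have proved that the CD-switching model has both of the phases seen in simulations. For each initial condition, the boundary between them lies between two curves on which $ukw/(1-w)$ is constant. When cooperators are rare, it is given by $ukw/(1-w)\sim2p/e$ for every cost-benefit ratio.

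In the range of Theorem 2, the results also explain the non-monotone behavior reported in [5, 6]. The value $c_*$ increases with $\theta$, so slower rewiring lets cooperation spread further before the network splits. But the critical mass grows in proportion to $\theta$, and once it passes $p$ every cooperator is lost. Above the threshold, (2.4) also determines the total utility, which is approximately $2M[1-(1-u)(1-c_*)^2]$.

In that range the threshold is set by the worst-paid defectors, whereas the pair approximation compares cooperators with the average defector. This offers one reason why the pair approximation predicts collapse too early in [6].

Several questions remain open. We have not computed $\gamma_0$, and for $p=1/2$ we locate the transition only up to a constant factor. Our proofs do not cover bounded mean degree, where nodes of atypical degree may matter. Nor do they cover the variant in which defectors also rewire.
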